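# The Price of In-Order Delivery: Optimal Time Complexity of Asynchronous Optimization Under Random Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—When communication delays are random, a new message can overtake an old one. This is known to reduce gradient staleness. We determine how much it reduces the time needed to optimize. We consider a master and $n$ workers that minimize a common smooth objective, convex or nonconvex, using stochastic gradients of bounded variance. Time is slotted. Each link accepts one message per slot and has $W$ lanes, each of which delivers in order. Transit times are independent, with an arbitrary known distribution for each link. Compute times are bounded below by a fraction of their mean and have finite variance. We give a formula for the dimension-free minimax wall-clock time over all randomized protocols, including those that adapt their transmissions to the state of the network. Its constants depend only on the regularity of the compute times. When mean transit times are at most $\tau$ slots, we show that ordering increases the minimax time by a factor of at most order $(1+\tau/W)^{2/3}$, and that this is attained.**

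## I. Introduction

In centralized asynchronous optimization, workers compute gradients while parameters and earlier gradients are still traveling through the network. A gradient is therefore stale when the master receives it. A system designer would like to know how the compute times, the communication delays and the number of workers combine to determine the training time.

Al-Lawati and Draper [1] approached this question for independent and identically distributed (i.i.d.) delays. They bounded the limiting expected staleness by $\frac{n}{K\mu}(\mu+T_w+T_m)$. Here $\mu$, $T_w$ and $T_m$ are the mean compute, uplink and downlink times, and the master updates after every $K$ arrivals. They observed that the bound is exact when parameters arrive in order, and that overtaking lowers the staleness below it.

Their observation raises two questions. First, which features of the delay distributions determine the best achievable training time? Second, what is lost when overtaking is prevented, as it is by transport protocols such as TCP? The second question is a control problem. On an ordered link a slow message holds up those behind it, so the delays that an algorithm experiences depend on its own decisions to transmit.

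We answer both questions in a slotted version of the model of [1], in which each link has $W$ ordered lanes. The case $W=1$ is in-order delivery and $W=\infty$ is free overtaking. Under the assumptions of Sec. III, our results are as follows.

- The minimax time is of order $k\theta_W$ (Theorem IV.5). Here $k$ is the number of steps needed without noise, assumed to exceed a universal constant, and $\theta_W$ is the explicit quantity (4). Workers and links may all differ, and transit times need not have finite means.
- If mean transit times are at most $\tau$, the worst-case slowdown caused by ordering is of order $(1+\tau/W)^{2/3}$ (Theorem IV.6).
- Feedback about the network is worth only a constant factor. The lower bound lets every node observe every link instantly. The matching protocol uses the delay distributions but no acknowledgements.

For an illustration, let compute times be one slot, let all delays have mean $\tau$, and let the required batch size equal $n$, with $n$ and $k$ large. The optimal time per step is of order $\tau$ for constant delays. For geometric delays it is $\tau^{3/4}$ with in-order delivery and $\tau^{2/5}$ with overtaking.

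## II. Related Work

Convergence bounds for asynchronous stochastic gradient descent (SGD) and its variants have been expressed through the number of workers or the average staleness [2], [3], and more recently through staleness quantiles [4]. These bounds take the sequence of delays as given.

Minimax results are known for several timing models. Woodworth et al. study fixed dependency graphs [5], and determine the complexity of intermittent communication up to a factor $\log^2 n$ [6]. Tyurin and Richtárik find the optimal time for fixed compute speeds and free communication [7], and Tyurin extends this to varying speeds [8]. The result closest to ours is [9]. For fixed symmetric bounds on communication times, it determines the nonconvex time complexity of zero-respecting methods within a factor $\log n$. Begunov and Tyurin [10] give a lower bound for sub-exponential compute times in a restricted range of parameters. We know of no published matching bounds for random communication delays with overtaking, or for links on which an algorithm's own messages block each other.

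Several ideas that we use are familiar in networking. These are resequencing delay [11], duplicating requests to cut latency [12], and the effects of overtaking [13] and of withholding updates [14] on the age of information. Our protocol takes a step only from gradients evaluated at the current point, as in [5], [7].

Our hard problems build on the nonconvex chain and soft projection of Carmon et al. [15], on smoothed maxima of linear functions [5], [16], and on hidden random directions [15], [17]. The usual noisy oracle [18] reveals the next link of a chain with a small probability. One lucky worker can then run ahead, which causes the logarithmic losses in [6], [9]. We replace each link of the chain by a block of directions that are revealed one at a time. A chain requiring several coordinates to advance also appears in [19].

## III. System Model

A master and $n$ workers minimize $F:\mathbb R^{D}\to\mathbb R$, whose gradient is $L$-Lipschitz. All nodes start from $w=0$. One computation at a point $w$ returns $g(w,\xi)$ for a fresh independent sample $\xi$, where

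$$\mathbb E\,g(w,\xi)=\nabla F(w),\qquad \mathbb E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2 .$$

Nothing else is assumed about $g$, and $D$ is unrestricted. We treat two classes of problems, and associate a number of steps $k$ and a batch size $B$ with the target error $\varepsilon$.

| Class | Assumption | Error of $w$ | $k$ | $B$ |
|---|---|---|---|---|
| Nonconvex | $F(0)-\inf F\le\Delta$ | $\lVert\nabla F(w)\rVert^2$ | $\lceil L\Delta/\varepsilon\rceil$ | $1+\lfloor\sigma^2k/(L\Delta)\rfloor$ |
| Convex | a minimizer has norm at most $R$ | $F(w)-\min F$ | $\lceil\sqrt{LR^2/\varepsilon}\rceil$ | $1+\lfloor\sigma^2k^3/(L^2R^2)\rfloor$ |

After $N$ steps with batches of size at least $B$, SGD [20] and accelerated SGD [21] have expected errors

$$O\Big(\frac{L\Delta}{N}+\sigma\sqrt{\frac{L\Delta}{NB}}\Big)\quad\text{and}\quad O\Big(\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt{NB}}\Big)$$

on the respective classes. Hence there is a universal integer $\Gamma$ such that $\Gamma k$ steps give expected error at most $\varepsilon/10$. We call these $\Gamma k$ steps the *serial method*. It reaches error $\varepsilon$ with probability at least $0.9$.

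**Gradient Computation:** Time takes the values $0,1,2,\dots$. As in [1], workers compute without pause. The compute times of worker $i$ are i.i.d. copies of a positive integer variable $X_i$ with mean $\mu_i$. We write $\mu_{\min}=\min_i\mu_i$ and assume that, for some integer $\rho$,

$$X_i\ge\mu_i/\rho,\qquad \mathbb E X_i^2\le\rho\mu_i^2. \tag{1}$$

This covers the shifted exponential times used in [1], rounded up to whole slots.

**Communication:** Each worker has an uplink and a downlink, each with $W$ lanes. At each time, the sender on a link may launch one message on a lane of its choice. Transit times on the links of worker $i$ are i.i.d. copies of $Y_i$ (uplink) and $Z_i$ (downlink), with values in $\{1,2,\dots,\infty\}$.

A message is *due* at its launch time plus its transit time. It is *delivered* as soon as it and all earlier messages on its lane are due. When $W=\infty$, every message has a lane to itself. All compute times, transit times and samples are independent.

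**Protocols:** At each time, completions and deliveries take place first. The nodes then choose their query points, whether to launch messages, and the lanes and contents of those messages. A node may use its own gradients, the messages delivered to it, shared random bits, and all parameters and distributions above. It may also use the *record*, which lists the completions, launches, lane choices and deliveries that have occurred anywhere in the network. Message size is unrestricted, and workers may take local steps.

Let $T_\varepsilon(W)$ be the least deadline for which some protocol, on every problem in the class, outputs a point of error at most $\varepsilon$ with probability at least $2/3$. The protocol may designate any node to produce the output. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\rho$.

## IV. Main Results

For a link with transit time $Y$ and an integer $t\ge1$, let $\bar Y=\mathbb E\min\{Y,kt\}$ and define

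$$a_Y(t)=\min\big\{1,\ \min(t,W)\,\mathbb P(Y\le t)\big\},\qquad b_Y(t)=\frac{Wt}{\bar Y}\,\mathbb P(Y\le t), \tag{2}$$

with $b_Y=\infty$ if $W=\infty$. The first quantity measures the chance that a burst of copies gets a message across within $t$ slots. The second measures how often this can be done, given that each copy occupies a lane. Set

$$\pi_i(t)=\min\big\{a_{Z_i}a_{Y_i},\ b_{Z_i}a_{Y_i},\ b_{Y_i}\big\},\qquad \Phi_W(t)=\sum_{i=1}^n\Big\lfloor\frac t{\mu_i}\Big\rfloor\pi_i(t), \tag{3}$$

$$\theta_W=\min\Big\{B\mu_{\min},\ \inf\{t\in\mathbb N:\Phi_W(t)\ge B\}\Big\}. \tag{4}$$

Since $t/\bar Y=1/\mathbb E\min\{Y/t,k\}$, the quantities in (2) and (3) are nondecreasing in $t$. Consequently,

$$\Phi_W(Mt)\ge M\,\Phi_W(t)\quad\text{for every integer }M\ge1. \tag{5}$$

We show that $T_\varepsilon(W)\asymp k\theta_W$. Three lemmas give the lower bound, and a fourth gives the protocol.

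Divide time into windows $[(r-1)t,rt)$, $r\ge1$. Worker $i$ makes a *round trip* in window $r$ if a downlink message launched in that window is delivered at some time $s$, and an uplink message launched at time $s$ or later is delivered by time $rt$.

**Lemma IV.1.** *For every protocol and problem, the expected number of windows $r\le k$ in which worker $i$ makes a round trip is at most $3k\pi_i(t)$.*

*Proof.* Attach an independent transit time to every slot of every link. It is independent of the decision to launch in that slot and of all earlier transit times.

Consider one link, with transit time $Y$. Call window $r$ successful if some message launched in it is delivered by $rt$. In that case the first message launched on the same lane during the window has transit time at most $t$. A window has at most $\min(t,W)$ such first messages. It is therefore successful with probability at most $a_Y(t)$.

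Now let $W<\infty$. Call a first message of window $r$ a *try* if all earlier messages on its lane are due by $rt$. Every successful window contains a try with transit time at most $t$. Whether a message is a try is independent of its own transit time.

Suppose consecutive tries on a lane occur in windows $r<r'$. The earlier one is due by $r't$, so its transit time is at most $(r'-r+1)t\le2(r'-r)t$. Truncate transit times at $kt$ and sum them over the tries on one lane in the first $k$ windows. The last try contributes at most $kt$ and the others at most $2kt$. Summing over lanes and taking expectations gives

$$\bar Y\cdot\mathbb E[\text{number of tries}]\le3Wkt .$$

The expected number of successful windows is thus at most $3kb_Y(t)$.

A round trip makes the window successful for the uplink, which gives the bound $3kb_{Y_i}$. It also requires the event $E_r$ that the window is successful for the downlink. On each uplink lane, consider the first message launched in the window at or after the first downlink delivery witnessing $E_r$. There are at most $\min(t,W)\mathbf 1_{E_r}$ such messages, and a round trip requires one of them to have transit time at most $t$. The probability of a round trip is therefore at most $a_{Y_i}\mathbb P(E_r)$. Finally, $\sum_{r\le k}\mathbb P(E_r)\le3k\min\{a_{Z_i},b_{Z_i}\}$ by the bounds for one link. ∎

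Next we relate round trips to progress. The *knowledge set* of a node at a given time consists of its own completed computations, together with the sender's knowledge set at launch for each message delivered to it. Let $P(u)$ be the knowledge set of a worker when it starts computation $u$. A knowledge set that contains $u$ also contains $P(u)$.

Fix an integer $H\ge1$, and define *levels* recursively. A set $S$ with fewer than $H$ computations has level $\lambda(S)=0$. Otherwise, $\lambda(S)$ is one more than the $H$-th largest of the numbers $\lambda(u):=\lambda(P(u))$, $u\in S$. The level is monotone under inclusion. Every knowledge set $S$ has two properties.

- **(L1)** No member has level above $\lambda(S)$, and fewer than $H$ have level $\lambda(S)$.
- **(L2)** At least $H$ members have level exactly $\ell$, for each $0\le\ell<\lambda(S)$.

Property (L1) follows from monotonicity and the definition. Property (L2) is immediate if no member has level above $\ell$. Otherwise, apply that case to $P(u)$, where $u$ is an earliest-starting member of level above $\ell$.

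Let $\Lambda(s)$ be the largest level of a knowledge set at time $s$. It is nondecreasing, and $\Lambda(s)\le s$ because computations take at least one slot.

**Lemma IV.2.** *Suppose $\rho t/\mu_{\min}<H$. Let $C_r$ be the sum of $\lfloor\rho t/\mu_i\rfloor$ over the workers that make a round trip in window $r$. Then*

$$\Lambda(rt)\le\Lambda((r-1)t)+3+C_r/H .$$

*Proof.* Write $\Lambda_0=\Lambda((r-1)t)$, and consider the computations completed by $rt$. Those started by $(r-1)t$ have level at most $\Lambda_0$. Call the others *new*. By (1), worker $i$ has at most $\lfloor\rho t/\mu_i\rfloor<H$ new computations.

Call a new computation *informed* if, by its start, its worker has received a message launched in window $r$. If a new computation $u$ is not informed, the only new members of $P(u)$ belong to its own worker. Fewer than $H$ members of $P(u)$ then have level above $\Lambda_0$, so $\lambda(u)\le\Lambda_0+1$.

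Thus every computation of level at least $\Lambda_0+2$ is new and informed. The master can know such a computation by $rt$ only if its worker makes a round trip. The master therefore knows at most $C_r$ of them, and each worker knows fewer than $C_r+H$. By (L2), $(\Lambda(rt)-\Lambda_0-2)H\le C_r+H$. ∎

The next lemma shows that a high level is necessary for a small error. The levels depend on the protocol's decisions, and those decisions can themselves signal information through the record. The proof accounts for this.

**Lemma IV.3.** *There is a universal integer $A\ge2$ with the following property. Let $k\ge A$, $N=\lceil k/A\rceil$ and $H=\lceil B/A^3\rceil$. For either class, every protocol and every deadline $T$, there is a random problem in the class such that, with probability at least $0.99$, either $\Lambda(T)\ge N$ or the output has error greater than $\varepsilon$.*

*Proof.* The choice of $N$ and $H$ gives

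$$H-1\le\frac{\sigma^2N}{L\Delta}\ \ \text{(nonconvex)},\qquad H-1\le\frac{\sigma^2N^3}{L^2R^2}\ \ \text{(convex)}. \tag{6}$$

*Step 1: A common construction.* Split $w$ into blocks $w_0,\dots,w_{N-1}$, and split each block into $m$ parts $w_{\ell j}\in\mathbb R^d$. In each part draw an independent uniform unit vector $v_{\ell j}$, and put $z_{\ell j}=\langle v_{\ell j},w_{\ell j}\rangle$. The objective will be $F(w)=\varphi(z,w)$ for a fixed function $\varphi$. With $p=\nabla_z\varphi(z,w)$,

$$\nabla F(w)=\nabla_w\varphi(z,w)+\sum_{\ell,j}p_{\ell j}v_{\ell j}.$$

Let $\ell^*$ be the last block in which $p$ is nonzero. The oracle draws $\xi$ uniformly from $\{1,\dots,m\}$ and replaces the terms of block $\ell^*$ in this sum by $m\,p_{\ell^*\xi}v_{\ell^*\xi}$. If $p=0$, it returns the exact gradient. This oracle is unbiased and has variance $(m-1)\|p_{\ell^*}\|^2$.

For a tolerance $\gamma>0$, call part $(\ell,j)$ *small* if $|z_{\ell j}|\le\gamma\|w_{\ell j}\|$. Say that $w$ is *stuck at* $\ell<N$ if all but at most $H-1$ parts of block $\ell$ are small, and all parts of later blocks are small. For each class we arrange the following property.

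- **(S)** If $w$ is stuck at $\ell$, then $p$ vanishes in all blocks after $\ell$, and $w$ has error greater than $\varepsilon$.

Being stuck is unaffected by rescaling $w$.

*Step 2: The convex class.* Take $m=2H-1$, $\eta=1/(20N^{3/2})$ and $\gamma=\eta/(5\sqrt H)$. Define

$$\psi(z,y)=\max\Big\{2y-4,\ \max_{\ell,\ |J|=H}\Big(-\frac1{\sqrt H}\sum_{j\in J}z_{\ell j}-7\eta\ell\Big)\Big\}.$$

Let $\psi_\eta(x)=\min_{x'}\{\psi(x')+\|x-x'\|^2/(2\eta)\}$ be its Moreau envelope. Since $\psi$ is $2$-Lipschitz, $\psi-2\eta\le\psi_\eta\le\psi$, and the minimizer $x'$ is within $2\eta$ of $x$. The gradient of $\psi_\eta$ is $1/\eta$-Lipschitz. It is a convex combination of the gradients of the affine pieces active at $x'$.

Set $\varphi(z,w)=\psi_\eta(z,\sqrt{1+\|w\|^2})$. Then $\|p\|\le1$. The function $F$ is convex because $\psi_\eta$ is convex and nondecreasing in $y$. By the chain rule, $\nabla F$ has Lipschitz constant at most $2/\eta+2\le42N^{3/2}$. Evaluating at $w=\sum v_{\ell j}/\sqrt{Nm}$ gives $\min F\le-1/\sqrt{2N}$. The piece $2y-4$ then forces every minimizer to have norm at most $2$.

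Let $w$ be stuck at $\ell$. If $\|w\|\ge5$, then at $x'$ the first piece is at least $2\|w\|-4-4\eta$ and all others are at most $\|w\|+2\eta$. Only the first is active, so $p=0$, and also $F(w)>0$.

If $\|w\|<5$, every small part has $|z_{\ell j}|\le\eta/\sqrt H$. Block $\ell$ has at least $H$ small parts, so one of its pieces is at least $-\eta-7\eta\ell$ at $x$, and at least $-3\eta-7\eta\ell$ at $x'$. Every piece of a later block is at most $3\eta-7\eta(\ell+1)$ at $x'$, and is therefore inactive. Moreover, $F(w)\ge-7\eta N$.

In both cases $F(w)-\min F\ge1/(3\sqrt N)$. Now replace $F$ by $\frac{LR^2}{168N^{3/2}}F(2w/R)$ and rescale the oracle accordingly. The new function is $L$-smooth and has a minimizer of norm at most $R$. By (6), the variance is at most $2(H-1)L^2R^2/(84^2N^3)\le\sigma^2$. Stuck points have error at least $LR^2/(504N^2)$. Since $N\le2k/A\le4\sqrt{LR^2/\varepsilon}/A$, this exceeds $\varepsilon$ for a large universal $A$.

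*Step 3: The nonconvex class.* We use the chain function $G(y_0,\dots,y_{N-1})$ of [15], whose properties are collected in [18, Lemma 2]. It satisfies $G(0)-\inf G\le12N$ and $\|\nabla G\|_\infty\le23$, and $\nabla G$ is $152$-Lipschitz. If $\ell<N$ and $|y_l|\le1/2$ for all $l\ge\ell$, then $\partial_lG(y)=0$ for all $l>\ell$, and some index $l$ has $|y_l|\le1$ and $|\partial_lG(y)|\ge1$.

Take $m=1+2400^2(H-1)$ and $\gamma=1/2400$. Define

$$\kappa_l=\Big(1+\frac{\|w_l\|^2}{600^2}\Big)^{-1/2},\qquad y_l=\frac{\kappa_l}{\sqrt m}\sum_jz_{lj},\qquad \varphi(z,w)=G(y)+\frac{\|w\|^2}{10}.$$

Then $\|p_l\|\le23$ and $F(0)-\inf F\le12N$. With the unit vector $e_l=\sum_jv_{lj}/\sqrt m$, we have $y_l=\kappa_l\langle e_l,w_l\rangle$. The gradient of $y_l$ is $Q_le_l$, where $Q_l=\kappa_lI-\kappa_l^3w_lw_l^\top/600^2$ has eigenvalues in $[\kappa_l^3,\kappa_l]$. Differentiating again and using $\kappa_l\|w_l\|\le600$ bounds the Hessian norm of $y_l$ by $6/600$. Hence $F$ is $153$-smooth.

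Let $w$ be stuck at $\ell$. For $l\ge\ell$, the Cauchy–Schwarz inequality gives

$$|y_l|\le\kappa_l\|w_l\|\big(\sqrt{(H-1)/m}+\gamma\big)\le1/2 .$$

So $p$ vanishes after block $\ell$. Choose $l$ with $|y_l|\le1$ and $|\partial_lG|\ge1$. Block $l$ of $\nabla F$ equals $\partial_lG\cdot Q_le_l+w_l/5$. If $\|w_l\|\ge120$, its norm is at least $24-23=1$. Otherwise $\kappa_l\ge0.98$, and its inner product with $e_l$ has absolute value at least $\kappa_l^3-1/(5\kappa_l)\ge1/2$.

Let $\beta=\sqrt{L\Delta/N}/55200$ and $s=153\beta/L$, and replace $F$ by $\beta sF(w/s)$. This function is $L$-smooth, and its initial gap is at most $12N\beta s\le\Delta$. By (6), the variance is at most $(55200\beta)^2(H-1)\le\sigma^2$. Stuck points have error at least $\beta^2/4$. Since $N\le4L\Delta/(A\varepsilon)$, this exceeds $\varepsilon$ for a large universal $A$.

*Step 4: Unrevealed directions stay hidden.* Condition on the shared random bits and the samples $\xi_u$. Fix one possible record $\omega$ up to time $T$. It determines all knowledge sets and levels. On runs with this record, the query of $u$ is a fixed function of the answers in $P(u)$. Extend that function by zero to answers that cannot occur with this record. Treat the output as one more query, whose past is the knowledge set of the output node. There are at most $q=n(T+1)+1$ queries. Take $d\ge q$.

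Say that $u$ *reveals* all parts in blocks before $\lambda(u)$, and also the part $(\lambda(u),\xi_u)$. The *censored run* for $\omega$ uses the query functions above, but deletes from the answer to $u$ every term involving a vector $v_{\ell j}$ that $u$ does not reveal.

Fix $u$ and a part $\alpha$ revealed by no member of $P(u)$. Condition on all directions other than $v_\alpha$. The censored answers in $P(u)$ depend on $v_\alpha$ only through its inner products with the corresponding queries. List these queries in causal order, followed by that of $u$. Apply Gram–Schmidt to their $\alpha$-parts, inserting an arbitrary new orthonormal vector whenever a part lies in the earlier span.

Each resulting vector is determined by the inner products of $v_\alpha$ with its predecessors. By rotational invariance, these inner products are jointly distributed as the first coordinates of a uniform unit vector. The projection of $v_\alpha$ on their span thus has expected squared norm at most $q/d$. By Markov's inequality, part $\alpha$ of the query of $u$ fails to be small with probability at most $q/(d\gamma^2)$.

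The number of possible records is finite and does not depend on $d$. Take a union bound over records, queries and parts. For $d$ large enough, with probability at least $0.99$, there is no such failure in any censored run.

Assume this event. By (L1), the members of $P(u)$ reveal at most $H-1$ parts of block $\lambda(u)$ and none of any later block. Hence every censored query with $\lambda(u)<N$ is stuck at $\lambda(u)$. By (S) and the definition of the oracle, censoring deletes no nonzero term. This is also true when $\lambda(u)\ge N$, since $u$ then reveals everything.

By induction in causal order, the actual run coincides with the censored run for its own record. If $\Lambda(T)<N$, its output is stuck and has error greater than $\varepsilon$. ∎

We now construct a protocol that attains the round-trip frequency of Lemma IV.1 up to a constant. It sends copies in bursts, and thins the bursts at random so that most lanes remain clear. A worker replies only to a parameter that reached it quickly. This saves its uplink for useful messages, and explains why $b_{Y_i}$ carries no downlink factor in (3).

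**Lemma IV.4.** *Let $\delta=1/(16\Gamma)$ and $M_0=25600/\delta$. Suppose that $t\le B\mu_{\min}$ and $\Phi_W(t)\ge M_0B$. Then some protocol reaches error $\varepsilon$ by time $2\Gamma k(4\rho+8)t$ with probability at least $0.88$. Each message carries one vector and a time stamp, and no node uses the record of events at other nodes.*

*Proof.* The protocol has $2\Gamma k$ rounds. Each consists of a downlink phase of length $2t$, a compute phase of length $4(\rho+1)t$, and an uplink phase of length $2t$.

Let $h=\min(t,W)$. A *burst with probability $\phi$* draws a uniformly random list of $h$ distinct lanes. In each of the first $h$ slots of the phase, it independently launches a copy on the corresponding lane with probability $\phi$.

Fix a worker, drop the index $i$, and put $J=\lfloor t/\mu\rfloor$. Define

$$\zeta=\min\{a_Z,\delta b_Z\},\qquad \phi_Z=\min\Big\{1,\frac{\delta Wt}{h\bar Z}\Big\},\qquad \phi_Y=\min\Big\{1,\frac{\delta Wt}{h\zeta\bar Y}\Big\}.$$

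Workers with $J=0$ or $\zeta=0$ are not used. If $W=\infty$, both probabilities are one and all lanes are new. A round proceeds as follows.

1. The master sends the current query point of the serial method in a burst with probability $\phi_Z$.
2. The worker becomes *active* if a copy from this round is delivered within $t$ slots of its launch. It then uses that point for the computations that it starts in the compute phase.
3. If an active worker starts and finishes $J$ computations in that phase, it sends their sum in a burst with probability $\phi_Y$.
4. If the sums from this round that are delivered by its end contain at least $B$ distinct gradients, the master takes one step with their average. Otherwise it keeps its point.

The worker is active with probability at most $\min\{1,h\phi_Z\mathbb P(Z\le t)\}=\zeta$. For finite $W$, a given uplink lane is therefore used in a given round with probability at most $\zeta h\phi_Y/W\le\delta t/\bar Y$.

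Call a lane blocked if it holds an undelivered message at the start of its phase. A message launched $j$ rounds earlier is still in transit only if its transit time exceeds $jt$. An uplink lane is thus blocked with probability at most

$$\frac{\delta t}{\bar Y}\sum_{j=1}^{2\Gamma k}\mathbb P(Y>jt)\le\frac{\delta\,\mathbb E\min\{Y,2\Gamma kt\}}{\bar Y}\le2\Gamma\delta=\frac18 .$$

The same bound holds for downlink lanes, which are used with probability at most $\delta t/\bar Z$. On each link, more than half of the listed lanes are blocked with probability at most $1/4$.

Lorden's inequality [22] says that the expected time from a fixed instant to the next renewal is at most $\mathbb EX^2/\mu\le\rho\mu$. The expected time to start and finish $J$ computations is therefore at most $(\rho+J)\mu\le(\rho+1)t$. The compute phase is too short with probability at most $1/4$.

With probability at least $1/4$, none of these three failures occurs. They are independent of the launch coins and transit times of the current round. We use $1-e^{-x/2}\ge\min\{1,x\}/4$ on each link. The worker then contributes $J$ gradients with probability at least

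$$\frac14\cdot\frac\zeta4\cdot\frac14\min\{1,h\phi_Y\mathbb P(Y\le t)\}=\frac1{64}\min\{\zeta a_Y,\delta b_Y\}\ge\frac{\delta\pi(t)}{64}.$$

Contributions of different workers are independent, and each is at most $B$. Their sum has mean at least $\delta\Phi_W(t)/64\ge400B$, and variance at most $B$ times its mean. By Chebyshev's inequality, a round produces no step with probability at most $0.01$. By Markov's inequality, at least $\Gamma k$ rounds produce a step with probability at least $0.98$.

The timing of this protocol is independent of the samples. Conditioned on the timing, its first $\Gamma k$ steps are a run of the serial method, which succeeds with probability at least $0.9$. ∎

**Theorem IV.5.** *Consider the model of Sec. III, including (1), and either problem class. There is a universal $k_0$ such that, for $k\ge k_0$, every $n$, every $1\le W\le\infty$ and all transit-time distributions,*

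$$T_\varepsilon(W)\asymp k\,\theta_W .$$

*Proof.* Write $\theta=\theta_W$.

For the upper bound, suppose first that $B\mu_{\min}\le M_0\theta$. A fastest worker runs the serial method alone. With probability at least $0.9$ it finishes by time $10\Gamma kB\mu_{\min}\lesssim k\theta$. Otherwise, $\theta$ is an integer with $\Phi_W(\theta)\ge B$. By (5), Lemma IV.4 applies with $t=M_0\theta$.

For the lower bound, take $A$, $N$ and $H$ from Lemma IV.3. Put $k_0=6A$, $M=300A^4$ and $t=\lfloor\theta/(2\rho M)\rfloor$. If $t=0$, then $\theta\lesssim1$. Since $\Lambda(T)\le T$, Lemma IV.3 gives $T_\varepsilon(W)\ge N\gtrsim k\theta$.

Let $t\ge1$. We have $\rho t/\mu_{\min}\le B/(2M)<H$, so Lemma IV.2 applies. Also $\rho Mt<\theta$, so (5) gives $\Phi_W(\rho t)<B/M$. Extend the protocol past its deadline by sending nothing. Lemma IV.1 and the monotonicity of $\pi_i$ show that, on every problem,

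$$\mathbb E\sum_{r\le k}\frac{C_r}H\le\frac{3k\,\Phi_W(\rho t)}H\le\frac{3kA^3}M\le\frac N{100}.$$

For $T\le\lfloor N/6\rfloor t$, Lemma IV.2 gives $\Lambda(T)\le N/2+\sum_{r\le k}C_r/H$. Thus $\mathbb P(\Lambda(T)\ge N)\le0.02$. On the random problem of Lemma IV.3 the protocol fails with probability at least $0.97$, and so it does on some fixed problem. Therefore $T_\varepsilon(W)\ge\lfloor N/6\rfloor t\gtrsim k\theta$. ∎

The theorem separates the roles of the two tails of a delay distribution. With overtaking, only the probability of a short transit enters (4). With ordered lanes, long transits enter as well, through a mean truncated at the scale of the whole run. The next theorem determines how large the resulting difference can be.

**Theorem IV.6.** *In the setting of Theorem IV.5, suppose that every transit time has mean at most $\tau$. Then*

$$T_\varepsilon(\infty)\lesssim T_\varepsilon(W)\lesssim(1+\tau/W)^{2/3}\,T_\varepsilon(\infty).$$

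*Conversely, for all positive integers $W$ and $\tau\ge8W$, and for either class, there are identical workers with mean transit times at most $\tau$, and values of $\sigma$ and $\varepsilon$, for which $T_\varepsilon(W)\gtrsim(\tau/W)^{2/3}\,T_\varepsilon(\infty)$.*

*Proof.* It suffices to compare $\theta_W$ with $\theta_\infty$. Clearly $\theta_\infty\le\theta_W$, with equality if $\theta_\infty=B\mu_{\min}$. Otherwise let $t=\theta_\infty$, so that $\Phi_\infty(t)\ge B$. Put $x=\tau/W$ and $M=\max\{4,\lceil(2x)^{2/3}\rceil\}$. With superscripts for the number of lanes, we claim that

$$\pi_i^W(Mt)\ge\pi_i^\infty(t)/M\quad\text{for every }i .$$

This implies $\Phi_W(Mt)\ge\Phi_\infty(t)$, and hence $\theta_W\le M\theta_\infty$.

If $Mt\ge2\tau$, Markov's inequality gives $a^W(Mt)\ge1/2$ and $b^W(Mt)\ge1$ on every link. Then $\pi_i^W(Mt)\ge1/4$, which proves the claim.

If $Mt<2\tau$, then $W/t>M/(2x)$. Put $y=\min\{1,M/(2x)\}$. On every link,

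$$a^W(Mt)\ge\min\{1,W/t\}\,a^\infty(t)\ge y\,a^\infty(t),\qquad b^W(Mt)\ge\frac Mx\,a^\infty(t)\ge y\,a^\infty(t).$$

Thus $\pi_i^W(Mt)\ge y^2\pi_i^\infty(t)$. The claim follows because $M^3\ge4x^2$ gives $y^2\ge1/M$.

For the converse, let $t_0=Wx^{1/3}=\tau x^{-2/3}\ge2$. Let all compute times be $1$. Let each transit time be $1$ with probability $1/t_0$, and $\tau$ otherwise. Take $n\ge\tau$, and choose $\varepsilon$ and $\sigma$ so that $k\ge\max\{k_0,\tau\}$ and $B=\lceil nt_0\rceil$.

With overtaking, $\Phi_\infty(\lceil t_0\rceil)=n\lceil t_0\rceil\ge B$, so $\theta_\infty\le2t_0$. With $W$ lanes, the truncated means are at least $\tau/2$. For $t\le\tau/2$, the middle term in (3) gives

$$\Phi_W(t)\le nt\cdot\frac{2Wt}{\tau t_0}\cdot\frac W{t_0}=2nt_0\Big(\frac t\tau\Big)^2<B .$$

Since also $B\ge\tau$, we obtain $\theta_W\ge\tau/2\ge x^{2/3}\theta_\infty/4$. ∎

A link accepts one message per slot, so $\tau$ bounds its bandwidth–delay product measured in messages. About $\tau$ lanes therefore always recover the benefit of overtaking up to a constant. In the worst case, no smaller order of magnitude does.

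## V. Numerical Results

We evaluate (4) for identical workers. The results in this section are evaluations of the formula, not simulations. By (5), changing $\Phi_W$ by a constant factor changes $\theta_W$ by at most a constant factor.

First let the transit times be constants $T_w$ and $T_m$. Then $\pi(t)$ is the indicator of $t\ge\max\{T_w,T_m\}$. For every $W$,

$$\theta_W\asymp\min\{B\mu,\ \mu+T_w+T_m+B\mu/n\}. \tag{7}$$

For arbitrary distributions with these means, $\pi(t)\ge1/4$ once $t\ge2\max\{T_w,T_m\}$, so (7) remains an upper bound. The sum $\mu+T_w+T_m$ of [1] thus describes the worst case over distributions with given means.

In the remaining examples, compute times equal $1$, both links have the same distribution, and $B=n$. Let transit times be geometric with mean $\tau$, or uniform on $\{1,\dots,2\tau-1\}$. Let $n,k\ge2\tau$. For $t\le\tau$,

$$a\asymp\min\{1,\ t^2/\tau,\ Wt/\tau\},\qquad b\asymp Wt^2/\tau^2,\qquad \pi=\min\{a^2,ab\}.$$

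The condition $t\pi\gtrsim1$ requires $t^5\gtrsim\tau^2$, $Wt^5\gtrsim\tau^3$ and $W^2t^4\gtrsim\tau^3$. Its other requirements follow by multiplying the last two. Hence

$$\theta_W\asymp\max\big\{(\tau^3/W^2)^{1/4},\ (\tau^3/W)^{1/5},\ \tau^{2/5}\big\}.$$

The table gives exact values of (4). The constants in Theorem IV.5 are large, so the entries illustrate scaling and do not predict running times.

| Mean delay $\tau$ | Constant delay | Uniform, $W=1$ | Uniform, $W=\infty$ |
|---|---|---|---|
| 50 | 50 | 27 | 7 |
| 500 | 500 | 150 | 16 |
| 5000 | 5000 | 841 | 40 |

Finally, let $\mathbb P(Y>y)=(1+y)^{-\alpha}$ for integers $y\ge0$, where $0<\alpha<1$, and let $n\ge k$. The mean is infinite. With constants now depending on $\alpha$, we have $a\asymp1$ and $\bar Y\asymp(kt)^{1-\alpha}$. For $W=1$, the condition $t\pi\gtrsim1$ becomes $t^2\gtrsim(kt)^{1-\alpha}$. Therefore

$$T_\varepsilon(\infty)\asymp k,\qquad T_\varepsilon(1)\asymp k^{2/(1+\alpha)} .$$

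In this example ordering changes the exponent of $k$.

## VI. Conclusion

We determined, up to constants, the minimax time of smooth stochastic optimization on a slotted hub-and-spoke network with independent random delays and compute times satisfying (1). The result covers in-order delivery, free overtaking, and every number of ordered lanes between them. The worst-case price of ordering is the two-thirds power of the bandwidth–delay product per lane.

The lower bound uses high-dimensional problems and a general bounded-variance oracle, and the protocol uses the delay distributions. We leave open whether the same time is achievable on ordered lanes with unknown distributions, and how it changes when transit times are correlated.
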